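# Informational completeness in collective quantum tomography: probe number, error scaling, and sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collective tomography of a detector or a process sends all $n$ parts of a known probe state through copies of the same unknown device, so that no trusted reference system is kept. We ask how many different probes this requires. For input dimension $d$, we prove that the minimum is exactly $\lceil d^2/2^{n-1}\rceil$. In particular, almost every pure state on $2q+1$ copies determines every $q$-qubit process, whereas no state on $2q$ copies does. We then determine the statistical price of this saving. For every feasible number of probes, the optimal worst-case mean squared error (MSE) after $N$ runs is $\Theta(N^{-1/k})$, where $k$ is an explicit odd integer, and a closed-form algorithm attains it. With one probe on the fewest possible copies, learning a two-outcome detector to constant accuracy takes $d^{(1+o(1))\log_2 d}$ runs. For invertible processes, a Kalman rank condition shows that one probe on two copies suffices in every dimension, with a polynomial error bound.

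## I. Introduction

Quantum detector tomography (QDT) and quantum process tomography (QPT) identify an unknown device from its response to known probe states [1], [2]. Every different probe is a separate preparation that has to be built and calibrated, and the standard schemes need $d^2$ of them. Ancilla-assisted process tomography (AAPT) needs only one [3], [4], and weaker correlations with the ancilla give intermediate numbers [5]. These savings rely on a reference system that bypasses the device.

Xiao et al. [6] recently introduced generalized collective tomography, in which every subsystem of the probe passes through an unknown device. The devices are either identical (I-QDT, I-QPT) or distinct (D-QDT, D-QPT). The data are then nonlinear in the unknowns, and uniqueness is difficult to decide. Ref. [6] therefore works with a sufficient rank condition, called weak informational completeness, which requires $d^4$ probes on two copies. Its simulations succeed with fewer. Probes that are products of $n$ single-copy states give the elementary upper bound $\lceil d^2/n\rceil$.

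The closest earlier work is the detector self-tomography of Cónsul and Luis [7]. They illuminate two identical detectors with entangled states, and recover a qubit observable up to sign and the two parameters of an on/off detector. Calibration by correlated pairs goes back to Klyshko [8]. Ref. [9] studies identifiability under sequential uses of a channel. Precision bounds and optimal sample complexities are known when the number of different probes is unrestricted or a reference is available [10]–[12]. To our knowledge, the minimum number of collective probes, and the accuracy attainable with it, have not been determined.

The main contributions of this paper are as follows.

1. We prove that $M$ probes on $n$ copies can be informationally complete for I-QDT or I-QPT if and only if $M2^{n-1}\ge d^2$.
2. We find the optimal MSE exponent for all such $d,n,M$. It takes only the values $1,\frac13,\frac15,\ldots$
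3. We show that a generic pure probe attains the threshold for $M=1$, and we find the single-probe sample complexity of two-outcome detectors to leading order in the exponent.
4. We show that, on two copies, one probe suffices for invertible I-QPT and exactly two are needed for invertible D-QPT.

Several general ideas are borrowed. Topological lower bounds in state tomography appear in [13], [14], and dimension counts for generic injectivity in [13], [15]. Slow rates caused by matching moments are familiar from mixture models [16] and multi-reference alignment [17]. Section VI uses the classical reconstruction of a similarity transformation from observability matrices [18].

Section II formulates the problem. Section III gives the algorithm and proves its optimality. Sections IV, V and VI treat pure probes, sample complexity and invertible processes. Section VII gives an example, and Section VIII concludes.

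*Notation:* $[n]=\{1,\ldots,n\}$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $S\subseteq[n]$, $P^{\otimes S}$ is the $n$-fold tensor product with $P$ at the positions in $S$ and $I$ elsewhere. An *effect* is a matrix with $0\le P\le I$, and a matrix is *scalar* if it is a multiple of $I$. We fix an orthonormal Hermitian basis $\{\Omega_a\}_{a=1}^{d^2}$ with $\Omega_1=I/\sqrt d$. The adjoint of a process $\mathcal E$ is $\mathcal E^*$.

## II. Problem formulation

### A. Preliminary knowledge

We fix one of two classes of *devices* with input dimension $d\ge2$:

- all trace-preserving processes with a given output dimension of at least two;
- all detectors $\{P_l\}_{l=1}^L$ with a given $L\ge2$, regarded as processes with diagonal outputs.

The distance $\|\mathcal E-\mathcal E'\|$ is the Frobenius distance of the process matrices. For detectors, its square is $\sum_l\|P_l-P_l'\|^2$. A device is *constant* if its output does not depend on its input.

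Let $\rho_1,\ldots,\rho_M$ be probe states on $(\mathbb C^d)^{\otimes n}$. One *run* prepares some $\rho_j$ and measures $\mathcal E^{\otimes n}(\rho_j)$, and $N$ is the number of runs. The index $j$ is the only record of the preparation. Our algorithms use each probe $N_0=\lfloor N/M\rfloor$ times and apply a fixed informationally complete measurement $\{Q_r\}$ to each output separately. For a detector, this just reads the outcome. Our lower bounds allow arbitrary output measurements and adaptive choices among the $M$ probes.

### B. Informationally complete scenario

**Definition 1.** The probes are *informationally complete* if $\mathcal E\mapsto(\mathcal E^{\otimes n}(\rho_j))_{j=1}^M$ is injective on the class of devices.

**Problem 1.** Given $d$ and $n$, find the least $M$ for which informationally complete probes exist. For each feasible $M$, find the scaling of
$$
\mathcal M(N)=\inf_{\{\rho_j\},\,\hat{\mathcal E}}\ \sup_{\mathcal E}\ \mathbb E\|\hat{\mathcal E}-\mathcal E\|^2 .
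$$

**Remark 1.** For distinct devices the minimum is $d^2$ for every $n$. If all devices but the first are constant, the data depend only on the first marginals of the probes, which must therefore span the Hermitian matrices. Conversely, the probes $\sigma_j^{\otimes n}$ suffice when the $\sigma_j$ form a basis.

### C. Reduction to two-outcome detectors

For Hermitian $P$, define the moments
$$
\mu_{j,S}(P)=\operatorname{Tr}(\rho_jP^{\otimes S}),
$$
and let $\mu(P)$ collect all of them. The moment $\mu_{j,S}$ is homogeneous of degree $|S|$. For real $a,b$,
$$
(aP+bI)^{\otimes S}=\sum_{U\subseteq S}a^{|U|}b^{|S|-|U|}P^{\otimes U}.\tag{1}
$$

**Lemma 1.** *In either class, the probes are informationally complete if and only if $\mu$ is injective on the Hermitian matrices.*

*Proof:* Since $\mathcal E^*(I)=I$, every output effect $Q$ satisfies
$$
\operatorname{Tr}[\mathcal E^{\otimes n}(\rho_j)Q^{\otimes S}]=\mu_{j,S}(\mathcal E^*(Q)).\tag{2}
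$$
If $\mu$ is injective, the outputs determine every $\mathcal E^*(Q)$, and hence $\mathcal E$.

Conversely, let $\mu(P)=\mu(P')$ with $P\ne P'$. By (1), we may shift and rescale both matrices so that they are effects. By inclusion–exclusion, the detectors $\{P,I-P\}$ and $\{P',I-P'\}$ then have the same outcome distributions. Both belong to either class. ∎

We will also use the outcome distribution of the detector $\{(I+X)/2,(I-X)/2\}$. With outcomes $z\in\{\pm1\}^n$, it is
$$
p_j(z)=2^{-n}\sum_{S\subseteq[n]}\mu_{j,S}(X)\prod_{i\in S}z_i.\tag{3}
$$

## III. Closed-form solution

Let $\nu(k)$ be the number of subsets of $[n]$ whose size is odd and at most $k$, so that $\nu(n)=2^{n-1}$. When $M2^{n-1}\ge d^2$, define the *critical order*
$$
k_*=\min\{k: M\nu(k)\ge d^2\}.
$$
It is odd and at most $n$.

### A. Algorithm design

The algorithm stores one parameter of the device in each correlation of odd order.

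*Step 1 (probes).* Choose $d^2$ distinct pairs $(j_a,S_a)$ with $|S_a|$ odd and at most $k_*$, where $(j_1,S_1)=(1,\{1\})$. Set
$$
\rho_j=\frac1{d^n}\Big(I+\frac1{d^2}\sum_{a\ge2:\ j_a=j}\Omega_a^{\otimes S_a}\Big).\tag{4}
$$
These are states because $\Omega_a$ is traceless for $a\ge2$ and $\|\Omega_a\|_\infty\le1$.

Write an effect as $P=pI+\sum_{a\ge2}\theta_a\Omega_a$. Both $\Omega_a$ and $P-pI$ are traceless, so only matching subsets contribute to the centered moments. Hence
$$
\mu_{1,\{1\}}(P)=p,\qquad c_a\triangleq\mu_{j_a,S_a}(P-pI)=d^{-2}(\theta_a/d)^{|S_a|}.\tag{5}
$$

*Step 2 (moments).* Fix $r$ and let $P=\mathcal E^*(Q_r)$. In each run, let $y_i=1$ if output $i$ gives the result $r$, and $y_i=0$ otherwise. Let $\hat p$ be the sample mean of $y_1$ under $\rho_1$. Let $\hat c_a$ be the sample mean of $\prod_{i\in S_a}(y_i-\hat p)$ under $\rho_{j_a}$.

*Step 3 (roots).* Using real roots of odd order, set
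$$
\tilde\theta_a=d\,(d^2\hat c_a)^{1/|S_a|},\qquad \tilde P=\hat pI+\sum_{a\ge2}\tilde\theta_a\Omega_a .
$$

*Step 4 (correction).* Repeat Steps 2 and 3 for all $r$, and recover $\tilde{\mathcal E}$ by linear inversion. Project it onto the convex set of physical devices to obtain $\hat{\mathcal E}$.

### B. Error analysis

**Theorem 1.** *For I-QDT and I-QPT, $M$ informationally complete probes on $n$ copies exist if and only if $M2^{n-1}\ge d^2$.*

*Proof:* If the inequality holds, (5) shows that $\mu$ is injective for the probes (4), and Lemma 1 applies.

Otherwise, consider any $M$ probes. There are $M2^{n-1}<d^2$ moments of odd order, and each is an odd function on the $d^2$-dimensional space of Hermitian matrices. By Lemma 2 in the Appendix, they have a common zero $X\ne0$. The even moments of $X$ and $-X$ agree as well, so $\mu(X)=\mu(-X)$. ∎

Thus, below the threshold, some two-outcome detector cannot be told apart from the same detector with its outcomes exchanged.

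**Theorem 2.** *If $M2^{n-1}\ge d^2$, then $\mathcal M(N)=\Theta(N^{-1/k_*})$, and the algorithm above attains this scaling. The constants depend only on $n$, $M$ and the class of devices.*

*Proof:* Write $k=k_*$.

*1) Upper bound.* Replacing $\hat p$ by $p$ changes each product in Step 2 by at most $k|\hat p-p|$. With $p$ in place of $\hat p$, the product is bounded by one and has mean $c_a$. Therefore
$$
\mathbb E|\hat c_a-c_a|^2\le (k+1)^2/N_0.\tag{6}
$$
For odd $s$ and real $u,v$,
$$
|u^{1/s}-v^{1/s}|\le2|u-v|^{1/s}.\tag{7}
$$
Using (6), (7) and Jensen's inequality, for $N_0\ge d^4(k+1)^2$ we obtain
$$
\mathbb E\|\tilde P-P\|^2\le \frac d{N_0}+4d^4\Big(\frac{d^4(k+1)^2}{N_0}\Big)^{1/k}.\tag{8}
$$
Linear inversion costs a constant factor, and the projection does not increase the error.

*2) Lower bound.* Consider any $M$ probes. Fewer than $d^2$ moments have odd order below $k$. By Lemma 2, they vanish at some $X$ with $\|X\|_\infty=1$.

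For $0<t\le1/2$, let $p_j^\pm$ be the distributions (3) for $\pm tX$. They differ only in terms of odd order at least $k$, and $|\mu_{j,S}(X)|\le1$. Parseval's identity gives
$$
\sum_z\big(p_j^+(z)-p_j^-(z)\big)^2\le2t^{2k}.
$$
Since $p_j^-(z)\ge4^{-n}$, we have $\chi^2(p_j^+\|p_j^-)\le2\cdot4^nt^{2k}$.

Take $t=(4^{n+1}N)^{-1/(2k)}$, which is at most $1/2$. Then the divergence is at most $1/(2N)$, while the two devices are at distance at least $t$. Lemma 3 gives $\mathcal M(N)\ge t^2/16$. ∎

**Remark 2.** The usual $O(1/N)$ scaling holds uniformly if and only if $Mn\ge d^2$, which is the number of probes that product states already achieve. Any further saving raises the worst-case MSE to order at least $N^{-1/3}$. The even moments never improve the exponent.

## IV. Pure probe states

The probes (4) are mixed, so one might suspect that they merely conceal many pure preparations. The next theorem shows that pure probes reach the same single-probe threshold.

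Let $Y(\mathcal E)$ be the vector of outcome probabilities and $\hat Y$ the observed frequencies. As in [6], the least squares estimate is a global minimizer of $\|\hat Y-Y(\mathcal E)\|$ over physical devices.

**Theorem 3.** *Suppose that $M(2^n-1)\ge2d^2-1$. Then Haar-almost every $M$-tuple of pure probes is informationally complete, and its least squares estimate has MSE $O(1/N)$ at every nonconstant device.*

For $M=1$ the hypothesis is $2^{n-1}\ge d^2$, which is exactly the condition in Theorem 1. The constant in $O(1/N)$ depends on the device, so the result is consistent with Theorem 2.

*Proof:* Let the probes be $\psi_1,\ldots,\psi_M$, which need not be normalized. For a nonscalar Hermitian $P$, a Hermitian $V\ne0$, $t\ge0$ and $S\ne\emptyset$, define
$$
H_S(P,V,t)=\frac{(P+tV)^{\otimes S}-P^{\otimes S}}{t}.
$$
This is a polynomial in $t$, so it is also defined at $t=0$. Call $(P,V,t)$ *invisible* if $\psi_j^\dagger H_S\psi_j=0$ for all $j$ and $S$. We show that almost every tuple has no invisible triple.

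By (1), invisibility is preserved when a scalar is added to $P$. It is also preserved when $P$ and $V$ are multiplied by positive constants and $t$ is adjusted accordingly. We may therefore take $P$ traceless and $\|P\|=\|V\|=1$, which leaves $2d^2-2$ real parameters.

We use the following computation twice. If $V=\alpha P+\beta I$, then
$$
H_S=f_{|S|}(\alpha)P^{\otimes S}+\sum_{U\subsetneq S}\xi_{S,U}P^{\otimes U},\qquad f_s(\alpha)=\frac{(1+t\alpha)^s-1}{t}.\tag{9}
$$
Here $f_s(\alpha)=s\alpha$ at $t=0$, and the coefficients $\xi_{S,U}$ vanish when $\beta=0$. The matrices $P^{\otimes S}$ are linearly independent because $P$ is nonscalar.

*1) $I,P,V$ are linearly dependent.* Write $V=\alpha P+\beta I$. If $\alpha=0$, then $H_{\{1\}}=\beta I\neq0$ and the triple is not invisible. Otherwise, shift $P$ so that $\beta=0$. Since $f_s(\alpha)\ne0$ for odd $s$, invisibility implies
$$
\psi_j^\dagger V^{\otimes S}\psi_j=0\quad\text{for all } j \text{ and all odd }|S|.
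$$
These $2^{n-1}$ matrices are linearly independent and simultaneously diagonalizable. By Lemma 4, the equations have codimension at least $M2^{n-1}\ge d^2$. The unit matrices $V$ have only $d^2-1$ parameters, so Lemma 5 excludes this case for almost all probes.

*2) $I,P,V$ are linearly independent and $d\ge3$.* We show that Lemma 4 applies to all $2^n-1$ matrices $H_S$.

Suppose first that $P$ and $V$ commute. Then the $H_S$ are simultaneously diagonalizable. They are also linearly independent, because $H_S$ is a nonzero combination of the tensor words in $I,P,V$ whose support is exactly $S$.

Suppose next that they do not commute. Then $V-P$ has a unit eigenvector $u_0$, with eigenvalue $\lambda$, that is not an eigenvector of $P$. Put
$$
w=Pu_0-(u_0^\dagger Pu_0)u_0\ne0 .
$$
Since $d\ge3$, there is a unit vector $u_1$ orthogonal to $u_0$ and $Pu_0$, and hence to $Vu_0$. For real $r$, define the $d\times2$ matrices $F=[u_0,\,u_1]$ and $G=[u_0+rw,\,u_1]$.

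The matrices $G^\dagger F$, $G^\dagger PF$ and $G^\dagger VF$ are upper triangular. Their diagonals are
$$
(1,1),\qquad(a,b),\qquad(a+\lambda,b'),
$$
where $a=u_0^\dagger Pu_0+r\|w\|^2$, and $b,b'$ do not depend on $r$. For large $r$ we have $a\ne b$, and the third diagonal equals $\alpha(a,b)+\beta(1,1)$ with
$$
\alpha=\frac{a+\lambda-b'}{a-b}>0 .
$$
Consequently, $(G^{\otimes n})^\dagger H_SF^{\otimes n}$ is upper triangular, and its diagonal is given by (9) with $P$ replaced by $\operatorname{diag}(a,b)$. Since every $f_s(\alpha)$ is positive, these diagonals are linearly independent.

In both situations, invisibility has codimension at least $M(2^n-1)>2d^2-2$. Lemma 5 excludes it for almost all probes.

*3) $I,P,V$ are linearly independent and $d=2$.* The hypothesis implies that $Mn\ge4$ or $(M,n)=(1,3)$. If $Mn\ge4$, the single-copy marginals span the Hermitian matrices for suitable product probes, and hence for almost all probes. The equations with $|S|=1$ then force $V=0$.

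Let $(M,n)=(1,3)$. When the three marginals are independent, the equations with $|S|=1$ determine $V$ up to scale. By taking cofactors, we may choose $V$ polynomial in $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$. With $Z=P+tV/2$, the equations with $|S|=2$ are
$$
\psi^\dagger(V\otimes Z+Z\otimes V)_{il}\,\psi=0,\qquad 1\le i<l\le3.\tag{10}
$$
They are linear in $Z$, and $Z=I$ solves them. If they have rank three, then $Z$ is scalar, contradicting the independence of $I,P,V$. Having rank three is the nonvanishing of a polynomial, so one example suffices.

Let $u$ be the product state with Bloch vectors along $+x$, $-x$, $+y$, and put
$$
\psi=\exp\!\big[\delta\big(\sigma_z^{\otimes\{1,2\}}+\mathrm i\sigma_z^{\otimes\{1,3\}}+\mathrm i\sigma_z^{\otimes\{2,3\}}\big)\big]u .
$$
For small $\delta$ the marginals are independent, and $V=\sigma_z$. For $Z=x\sigma_x+y\sigma_y+z\sigma_z$, the left-hand sides of (10) are
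$$
2\delta\,(2z,\ x-y,\ x+y)+O(\delta^2).
$$
They have rank three for small $\delta\ne0$.

*4) Conclusion.* Fix probes with no invisible triple. Two different scalar matrices have different first moments. For any other pair $P\ne P'$, we may assume that $P$ is nonscalar and use the triple $(P,P'-P,1)$. Thus $\mu$ is injective.

For a fixed nonscalar effect $P$, compactness of $\{\|V\|=1,\ 0\le t\le\sqrt d\}$ gives
$$
\|P'-P\|\le C_P\|\mu(P')-\mu(P)\|\quad\text{for all effects }P'.\tag{11}
$$
If $\mathcal E$ is nonconstant, the output observables $Q$ with $\mathcal E^*(Q)$ scalar form a proper subspace. Choose a basis of output effects outside it. By (2) and (11),
$$
\|\hat{\mathcal E}-\mathcal E\|\le C\|Y(\hat{\mathcal E})-Y(\mathcal E)\|\le2C\|\hat Y-Y(\mathcal E)\|.
$$
The right-hand side has mean square $O(1/N)$. ∎

## V. Sample complexity

We now let the dimension grow. Consider two-outcome detectors $\{P,I-P\}$ and a single probe. Let $N^*$ be the least number of runs for which some probe and some estimator satisfy
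$$
\sup_P\mathbb E\|\hat P-P\|^2\le\epsilon d .
$$
For comparison, the trivial estimate $I/2$ has worst-case squared error $d/4$. Define
$$
B(k)=\sum_{s=0}^k\binom ns,\qquad \kappa=\min\{k:B(k)\ge d^2\}.
$$

**Theorem 4.** *Fix $0<\epsilon\le10^{-4}$. Let $d\to\infty$, with $n\ge1+2\log_2d$ and $n=d^{o(1)}$. Then*
$$
N^*=d^{(1+o(1))\kappa}.
$$

*Proof:* Fix $\gamma\in(0,1)$, and let $k_-$ and $k_+$ be as in Lemma 6. It suffices to prove $d^{(1-o(1))k_-}\le N^*\le d^{(1+o(1))k_+}$ and then let $\gamma\to0$.

*1) Lower bound.* We first show that high-order moments are typically tiny, whatever the probe $\rho$. Put $k=k_-$, $\eta=n/\sqrt d$ and $\delta=\eta^k$. Let
$$
\Gamma=\sum_{a=1}^{d^2}g_a\Omega_a,\qquad X=\frac{\Gamma}{3\sqrt d},
$$
where the $g_a$ are independent standard Gaussians. Then $\Gamma$ belongs to the Gaussian unitary ensemble, and $\|\Gamma\|_\infty/\sqrt d\to2$ in probability [19].

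The matrix $\mathbb E(\Gamma\otimes\Gamma)$ is the swap operator. By Wick's formula, $\mathbb E\,\Gamma^{\otimes2s}$ is a sum of $(2s-1)!!\le s^s$ permutation operators. Taking its expectation in two copies of $\rho$ gives
$$
\mathbb E\,\mu_S(X)^2\le\Big(\frac s{9d}\Big)^s,\qquad s=|S|.
$$
Since $s!\ge s^{s/2}$, for every $l\ge0$ and large $d$ we obtain
$$
\mathbb E\sum_{|S|>l}|\mu_S(X)|\le\sum_{s>l}(\eta/3)^s\le\eta^{l+1}.
$$
By Markov's inequality, with probability tending to one,
$$
\|X\|_\infty\le1,\qquad\sum_{S\ne\emptyset}|\mu_S(X)|\le\frac12,\qquad\sum_{|S|>k}|\mu_S(X)|\le\delta.\tag{12}
$$

Next we match the low-order moments. Divide the range $[-1,1]$ of each moment of order at most $k$ into intervals of length at most $\delta/B(k)$. This partitions the event (12) into at most $(3B(k)/\delta)^{B(k)}$ cells. By Lemma 6, $B(k)\le d^{2-c}$ and $k=O(\log d)$, so there are $e^{o(d^2)}$ cells. One of them has probability $e^{-o(d^2)}$.

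Bounding the Gaussian density by its maximum shows that every ball of radius $d/2$ in $\mathbb R^{d^2}$ has probability at most $(e/4)^{d^2/2}$. The cell therefore contains $\Gamma,\Gamma'$ with $\|\Gamma-\Gamma'\|>d/2$. The corresponding effects $(I+X)/2$ and $(I+X')/2$ are at distance more than $\sqrt d/12$.

By (3) and (12), their outcome distributions satisfy
$$
|p(z)-p'(z)|\le3\delta\,2^{-n},\qquad p'(z)\ge2^{-n-1}.
$$
Hence $\chi^2(p\|p')\le18\delta^2$. If $N\le1/(36\delta^2)$, Lemma 3 gives an MSE of at least $d/2304>\epsilon d$. Therefore
$$
N^*>\frac1{36}\Big(\frac d{n^2}\Big)^k=d^{(1-o(1))k}.
$$

*2) Upper bound.* The signals of the probe (4) are too weak for this bound, so we use a different probe. Put $k=\min(k_+,n)$ and $b=\lfloor\epsilon d\rfloor$. Estimate the leading $b\times b$ block of $P$ by $I_b/2$. This costs at most $\epsilon d/4$.

Let $\phi_1,\ldots,\phi_m$ be the projectors onto all $|i\rangle$, and onto $(|i\rangle+|l\rangle)/\sqrt2$ and $(|i\rangle+\mathrm i|l\rangle)/\sqrt2$ for $i<l$ with $l>b$. Thus $m=d^2-b(b-1)$. Put $x_a=\operatorname{Tr}(\phi_aP)$. The real and imaginary parts of each remaining entry of $P$ are linear combinations of the $x_a$, with coefficients of absolute sum at most two.

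By Lemma 6, $\nu(k)-k\ge m$ for large $d$. We can thus choose distinct sets $S_1,\ldots,S_m$ of odd size at most $k$, none of the form $[s]$.

Let $\tau=m^{-1}\sum_a\phi_a$. Let $\omega_a(U)$ be the product state with $\phi_a$ on $U$ and $\tau$ elsewhere. Let $\Delta_a$ be the tensor product with $\phi_a-\tau$ on $S_a$ and $\tau$ elsewhere. Define
$$
\rho=\frac1{mB(k)}\sum_{a=1}^m\Big(\sum_{|U|\le k}\omega_a(U)+\Delta_a\Big).
$$
This is a state, because $\Delta_a=\sum_{U\subseteq S_a}(-1)^{|S_a\setminus U|}\omega_a(U)$ and $\operatorname{Tr}\Delta_a=0$.

The first marginal of $\rho$ is $\tau$, so $p=\operatorname{Tr}(\tau P)$ is observed directly. The sum of the $\omega_a(U)$ is permutation invariant, and it contributes equally to all moments of the same order. Moreover, $\operatorname{Tr}[\Delta_a(P-pI)^{\otimes S}]$ vanishes unless $S=S_a$. With $s=|S_a|$, it follows that
$$
\mu_{S_a}(P-pI)-\mu_{[s]}(P-pI)=\frac{(x_a-p)^s}{mB(k)}.
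$$

Estimate both moments as in Step 2 and take the real $s$-th root. Put $\xi=(2(k+1)mB(k))^2/N$. If $\xi\le1$, then (6) and (7) give $\mathbb E|\hat x_a-x_a|^2\le10\,\xi^{1/k}$. Hence
$$
\mathbb E\|\hat P-P\|^2\le80d^2\xi^{1/k}+\epsilon d/4 .
$$
This is at most $\epsilon d$ once
$$
N\ge\big(2(k+1)mB(k)\big)^2(160d/\epsilon)^k .
$$
Since $B(k)\le(n+1)^k$ and $k\to\infty$, the right-hand side is $d^{(1+o(1))k}$. ∎

**Remark 3.** At the smallest admissible $n$ we have $d^2\le 2^{n-1}<2d^2$, so $\kappa=(1+o(1))n/2$ and
$$
N^*=d^{(1+o(1))\log_2d}.
$$
If instead $n\ge d^c$ for a constant $c>0$, then $k_*$ is bounded, and (8) gives a polynomial $N^*$. Since $\kappa\to\infty$ in Theorem 4, a single probe allows polynomial sample complexity if and only if $n\ge d^{\Omega(1)}$. The lower bound applies to both classes of devices, as they contain the two-outcome detectors.

## VI. Invertible processes

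All our lower bounds use two-outcome detectors, which discard most of the input. We now consider processes on $\mathbb C^d$ that are invertible as linear maps. These include all unitary gates and their small perturbations.

Take $n=2$ and $m=d^2$. Represent a process and a probe by the real $m\times m$ matrices
$$
T_{ab}=\operatorname{Tr}(\Omega_a\mathcal E(\Omega_b)),\qquad R_{ab}=\operatorname{Tr}(\rho\,(\Omega_a\otimes\Omega_b)).
$$
Trace preservation reads $e_1^\top T=e_1^\top$, where $e_1$ is the first unit vector.

In D-QPT, two probes $R_1,R_2$ give the outputs $Y_j=T_1R_jT_2^\top$. In I-QPT, a single probe $R$ gives $Y=TRT^\top$. Transposition puts this in the same form, with
$$
(R_1,R_2)=(R^\top,R),\qquad(Y_1,Y_2)=(Y^\top,Y).
$$
Let $\mathcal O(W)$ be the observability matrix with rows $e_1^\top W^k$, $0\le k<m$.

**Theorem 5.** *(i) Suppose that $R_1$ and $\mathcal O(W)$ are invertible, where $W=R_2R_1^{-1}$. Then invertible processes are uniquely determined among all processes by*
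$$
T_1=\mathcal O(Y_2Y_1^{-1})^{-1}\mathcal O(W),\qquad T_2^\top=R_1^{-1}T_1^{-1}Y_1.\tag{13}
$$

*(ii) This condition holds for almost every pure probe in I-QPT, and for almost every pair of pure probes in D-QPT. One probe never suffices for invertible D-QPT.*

*(iii) For I-QPT there is an explicit probe for which (13), followed by projection, has MSE at most $\operatorname{poly}(d,\|T^{-1}\|)/N$.*

*Proof:* (i) Since $Y_1$ is invertible, any processes consistent with the data are invertible. For them, $A=Y_2Y_1^{-1}$ equals $T_1WT_1^{-1}$. Trace preservation gives
$$
e_1^\top A^kT_1=e_1^\top T_1W^k=e_1^\top W^k .
$$
Thus $\mathcal O(A)T_1=\mathcal O(W)$, and (13) follows.

(ii) The condition is the nonvanishing of a polynomial in the real and imaginary parts of the probes. One example for I-QPT is enough, because that probe and its swap form an example for D-QPT.

For the probe $\sum_{i,l}\Psi_{il}|il\rangle$ with $\Psi$ invertible, $R$ represents the map $X\mapsto\Psi X^\top\Psi^\dagger$. Hence $W$ represents $X\mapsto CXC^\dagger$, where $C=\Psi\Psi^{-\top}$.

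Take $\Psi$ proportional to $FDJF^\top$. Here $F$ is invertible with positive entries, $J$ reverses the order of the basis, and $D=\operatorname{diag}(\zeta,\ldots,\zeta^d)$ with $\zeta=2e^{\mathrm i}$. Then $C$ has eigenvalues $\lambda_i=\zeta^{2i-d-1}$, and its eigenvectors $v_i$ are the columns of $F$.

The eigenvectors of $W$ are $v_iv_l^\dagger$, and none of them is traceless. Their eigenvalues $\lambda_i\bar\lambda_l$ are distinct, because the modulus determines $i+l$ and the phase determines $i-l$. In this eigenbasis, $\mathcal O(W)$ is an invertible Vandermonde matrix times an invertible diagonal matrix.

Finally, pairs of invertible processes contain an open set of dimension $2(d^4-d^2)$. One output state has only $d^4-1<2(d^4-d^2)$ parameters, so no continuous injection exists.

(iii) Let $\Sigma e_a=e_{a+1}$ for $a<m$, and $\Sigma e_m=(-1)^{m+1}e_1$. Let $E=\operatorname{diag}(1,\delta,\ldots,\delta)$ with $\delta=1/(2d^3)$, and set
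$$
R=E(I+\Sigma)E/d .
$$
The corresponding $\rho$ is $I/d^2$ plus $2m-1$ traceless terms of operator norm at most $\delta/d$, so it is a state. We have
$$
(I+\Sigma)^{-1}=\frac12\sum_{k=0}^{m-1}(-\Sigma)^k,\qquad W=E\Sigma E^{-1},
$$
and $\mathcal O(W)$ is a signed permutation matrix times $E^{-1}$.

Write poly for a polynomial in $d$ and $\|T^{-1}\|$. Since $\|T\|\le d$, the norms of $Y^{-1}$, of $\mathcal O(A)^{-1}=T\mathcal O(W)^{-1}$ and of all the powers $A^k=TW^kT^{-1}$ are at most poly. With $K=\max_k\|A^k\|_\infty$, expanding the product gives
$$
\|(A+\Delta)^k-A^k\|_\infty\le K\big[(1+K\|\Delta\|_\infty)^k-1\big].
$$
It follows that a perturbation of $Y$ of size $u\le1/\mathrm{poly}$ changes the estimate (13) by at most $\mathrm{poly}\cdot u$.

Measuring each output in the eigenbasis of a randomly chosen $\Omega_a$ gives $\mathbb E\|\hat Y-Y\|^2\le\operatorname{poly}(d)/N$. By Markov's inequality, $\hat Y$ leaves the above neighborhood with probability at most $\mathrm{poly}/N$. In that event the error is at most $2d$, provided that we output any physical process when (13) is undefined. ∎

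**Remark 4.** The maximally entangled state, which is the standard probe in AAPT, fails here. For small $\lambda>0$, the two invertible processes $T=\operatorname{diag}(1,\pm\lambda I)$ give the same output on every two-copy probe with maximally mixed marginals.

## VII. Illustrative example

Table I compares the numbers of probes for an arbitrary two-qubit device. The first row extends the rank condition of [6] to $n$ copies.

**Table I.** Identical devices with $d=4$.

| Copies $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Weak informational completeness | $16$ | $16^2$ | $16^3$ | $16^4$ | $16^5$ |
| Product probes | 16 | 8 | 6 | 4 | 4 |
| Minimum (Theorem 1) | 16 | 8 | 4 | 2 | 1 |
| Optimal MSE at the minimum (Theorem 2) | $N^{-1}$ | $N^{-1}$ | $N^{-1/3}$ | $N^{-1/3}$ | $N^{-1/5}$ |

With a single probe, the optimal MSE scales as $N^{-1/5}$ for $n=5$, as $N^{-1/3}$ for $6\le n\le15$, and as $N^{-1}$ for $n\ge16$. If the process is known to be invertible, one probe on two copies is enough.

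## VIII. Conclusion

We determined when collective tomography of identical devices can be informationally complete. Each additional copy halves the number of probes, up to rounding, until a single pure probe suffices. The cost is a slower worst-case MSE and, at the threshold, a quasi-polynomial sample complexity. For invertible processes, one probe on two copies suffices, with a polynomial error bound.

For $M>1$, a gap remains between the sufficient condition $M(2^n-1)\ge2d^2-1$ for pure probes and the necessary condition $M2^n\ge2d^2$. Devices of intermediate rank and imperfectly known probes are also left for future work.

## Appendix: Several lemmas

**Lemma 2** (Borsuk–Ulam [20]). *Fewer than $m$ continuous odd functions on $\mathbb R^m$ have a common zero on the unit sphere.*

**Lemma 3** (Two-point bound [21]). *Consider two detectors at distance $\Delta$ whose outcome distributions satisfy $\chi^2(p_j\|p_j')\le1/(2N)$ for every probe. Any scheme with $N$ runs has MSE at least $\Delta^2/16$ at one of them.*

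*Proof:* By the chain rule, the relative entropy of the full records is at most $1/2$, even if the probes are chosen adaptively. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two detectors, the error is therefore at least $\Delta/2$ with probability at least $1/4$. ∎

**Lemma 4.** *Let $H_1,\ldots,H_h$ be Hermitian $D\times D$ matrices. Suppose that there are $D\times r$ matrices $F,G$ such that the $U_i=G^\dagger H_iF$ are upper triangular with linearly independent diagonals. Then*
$$
\{\psi\in\mathbb C^D:\psi^\dagger H_i\psi=0,\ 1\le i\le h\}
$$
*has real codimension at least $h$.*

*Proof:* By deleting the same columns from $F$ and $G$, we may assume that $r=h$. The complexification of the given equations defines the cone
$$
\mathcal Z=\{(\varphi,\psi)\in\mathbb C^{2D}:\varphi^\top H_i\psi=0,\ 1\le i\le h\}.
$$
The real dimension of the given set is at most $\dim_{\mathbb C}\mathcal Z$.

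Let $\Lambda=\operatorname{diag}(t,t^2,\ldots,t^h)$ with $t>0$. Substitute $(\varphi,\psi)=(\bar G\Lambda^{-1}u,\,F\Lambda u)$ for $u\in\mathbb C^h$. The equations become
$$
\sum_a(U_i)_{aa}u_a^2+O(t)\|u\|^2=0,\qquad1\le i\le h .
$$
The diagonals form an invertible matrix, so for small $t$ the only solution is $u=0$. The substitution is therefore injective, and its $h$-dimensional image meets $\mathcal Z$ only at the origin. The projective dimension theorem [22, Theorem I.7.2] gives $\dim_{\mathbb C}\mathcal Z\le2D-h$. ∎

**Lemma 5** ([23, Sections 2.8 and 9.3]). *Consider a semialgebraic family of subsets of a Euclidean space, indexed by a semialgebraic set of dimension $r$. If every member has codimension greater than $r$, their union has Lebesgue measure zero.*

In Theorem 3, the exceptional sets are invariant under rescaling each probe, so they also have Haar measure zero.

**Lemma 6.** *Under the assumptions of Theorem 4, $\kappa\to\infty$ and $\kappa\le1+2\log_2d$. For fixed $\gamma\in(0,1)$, put*
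$$
k_-=\lfloor(1-\gamma)(\kappa-1)\rfloor,\qquad k_+=\lceil(1+2\gamma)\kappa\rceil .
$$
*Then $B(k_-)\le d^{2-c}$ for some $c>0$ and all large $d$, and $\nu(k_+)\ge(1-o(1))d^2$.*

*Proof:* The first two claims follow from $2^k\le B(k)\le(n+1)^k$ for $k\le n$. Also $\kappa\le n/2$, because $B(\lfloor n/2\rfloor)\ge2^{n-1}\ge d^2$.

Let $h$ be the binary entropy. For $k\le n/2$,
$$
\frac{2^{nh(k/n)}}{n+1}\le\binom nk\le B(k)\le2^{nh(k/n)}.
$$
For each $\lambda\in(0,1)$, the ratio $h(\lambda x)/h(x)$ is continuous and less than one on $(0,1/2]$, and it tends to $\lambda$ as $x\to0$. It is therefore at most $1-c_\lambda$ for some $c_\lambda>0$.

Taking $\lambda=1-\gamma$ and using $B(\kappa-1)<d^2$ gives
$$
B(k_-)\le\big((n+1)d^2\big)^{1-c_\lambda}.
$$
Since $n=d^{o(1)}$, the bound on $B(k_-)$ follows.

If $(1+\gamma)\kappa\ge n/2$, then $k_+/n$ exceeds $1/2$ by a constant. Only $o(2^n)$ subsets have size greater than $k_+$, so $\nu(k_+)\ge(1-o(1))2^{n-1}\ge(1-o(1))d^2$.

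Otherwise, choose an odd $s$ between $(1+\gamma/2)\kappa$ and $(1+\gamma)\kappa$. With $\lambda=1/(1+\gamma/2)$, for large $d$ we obtain
$$
\nu(k_+)\ge\binom ns\ge\frac{d^{2/(1-c_\lambda)}}{n+1}\ge d^2 . \qquad ∎
$$
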